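# Two detection boundaries for significance tests based on neural network sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can test whether $p$ of $d$ covariates matter by fitting a reduced and a full neural network to two halves of a sample and comparing the training errors. Such a test requires no model for the covariates, but it only detects effects larger than $n^{-1/4}$. We determine the smallest detectable effect for shallow sigmoid networks with bounded output weights, when the covariate distribution, the error distribution and the null regression function are all unknown. There are two answers. Dependence of the regression function on the tested covariates is detectable at the exact rate $n^{-(d+2)/(4d+4)}$, for every $p$, by a statistic with a standard normal limit. An improvement over the best reduced network is detectable at this rate if and only if $p\ge d/2$. For $p<d/2$, detecting it is as hard as estimating the reduced model, up to logarithmic factors.

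*Keywords:* Composite null hypothesis; Low-crossing matching; Minimax testing; Sample splitting

## 1. Introduction

A covariate is often called important if a neural network fits worse without it. Building on Yatchew (1992), Shen et al. (2021) made this into a test by comparing the training errors of two networks fitted to separate halves of the sample. Each mean squared error fluctuates on the scale $n^{-1/2}$, which hides effects of $L_2$ size $o(n^{-1/4})$. The tests of Williamson et al. (2023) and Dai et al. (2024) have the same limitation, as discussed by Lundborg et al. (2024).

Other tests for network sieves were proposed by Horel and Giesecke (2020) and Shen et al. (2022), without optimal separation rates. The test of Lundborg et al. (2024) is minimax optimal over Hölder classes, but it also relies on regressing functions of the tested covariates on the retained ones. For norm-bounded shallow networks, estimation is well understood (Chen and Shen, 1998; Parhi and Nowak, 2023; Siegel and Xu, 2024). We know of no corresponding result for significance testing.

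Suppose that we observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\epsilon,\qquad X=(U,Z)\in\mathbb R^q\times\mathbb R^p,\qquad p,q\ge1,\quad d=p+q .$$
The law $\mu$ of $X$ is arbitrary. The error is independent of $X$, with $\mathbb E\epsilon=0$, $\mathbb E\epsilon^2\ge1/B$ and $\mathbb E\epsilon^{12}\le B$. The constant $B$ is large enough to allow $\mathcal N(0,1)$. With $\sigma(t)=(1+e^{-t})^{-1}$, we assume that $f$ belongs to
$$\mathcal F_V=\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}):\ r\ge1,\ \sum_{j=1}^r|\alpha_j|\le V\Big\}.$$
This is the sieve of Shen et al. (2021) with the width, the inner weights and the intercept left free. The bound $V=V_n$ is known and may grow. Let $\mathcal F_V^0$ consist of the networks in $\mathcal F_V$ that use $U$ only. The null hypothesis is
$$H_0:\ f\in\mathcal F_V^0 .$$
Some restriction on the null is unavoidable (Shah and Peters, 2020).

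Shen et al. state their hypothesis in terms of one quantity, while their statistic estimates another. The two quantities are
$$\tau^2=\mathbb E\,\mathrm{Var}\{f(X)\mid U\},\qquad \Delta^2=\inf_{g\in\mathcal F_V^0}\mathbb E\{f(X)-g(U)\}^2 .$$
The first measures how much the regression function depends on $Z$. The second measures how much a network loses when $Z$ is withheld. Always $\tau\le\Delta$.

Our goal is to find how small each can be and still be detected. For fixed $V$, the smallest detectable squared effects are as follows.

| | $p\ge d/2$ | $p<d/2$ |
|---|---|---|
| $\tau^2$ | $n^{-(d+2)/(2d+2)}$ | $n^{-(d+2)/(2d+2)}$ |
| $\Delta^2$ | $n^{-(d+2)/(2d+2)}$ | $n^{-(q+1)/(2q+1)}$, up to logarithms |

The last entry is the squared estimation rate of the reduced model. So when a minority of the covariates is tested, the two problems have different exponents. In that case one can detect a dependence on $Z$ that is polynomially smaller than the error in estimating the null function, without knowing anything about $\mu$.

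The first exponent is of the sparse type that Lepski and Spokoiny (1999) found for Besov balls and a simple null. That a convex null can be much harder to test than a simple one is known from Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Here the same null shows both behaviours, depending on the separation.

Section 2 collects the tools. Section 3 states the rates and constructs the tests, and Section 4 describes the hardest cases. All proofs are in the Appendix.

*Notations:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. For vectors, $|\cdot|$ and $\operatorname{dist}$ are Euclidean, $|\cdot|_\infty$ is the maximum norm, and $x\circ y$ and $x^3$ are taken coordinatewise. The positive constants $c,C$ depend only on dimensions and moment bounds, and may change from line to line. "With high probability" means with probability tending to one.

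## 2. Preliminaries

We count the empty set and the whole space as half-spaces. Since $\sigma(t)=\int1\{t>b\}\sigma'(b)\,db$, every $f\in\mathcal F_V$ is a constant plus a signed mixture of half-space indicators of total mass at most $V$.

**Theorem 1** (Haussler, 1995; Chazelle and Welzl, 1989; see Matoušek, 1999, Chapter 5).

(i) *Half-spaces cut out at most $CN^k$ subsets of $N$ points in $\mathbb R^k$.*

(ii) *For every probability measure $Q$ on $\mathbb R^k$ and $0<\varepsilon\le1$, the half-space indicators have an $\varepsilon$-net in $L_2(Q)$ of size at most $C\varepsilon^{-2k}$.*

(iii) *Any $2m$ points in $\mathbb R^d$, $d\ge2$, can be matched into $m$ pairs so that every half-space separates at most $Cm^{1-1/d}$ of the pairs.*

Points may be repeated. A matching as in (iii) is called *low-crossing*.

**Theorem 2** (Šidák, 1967; Talagrand, 1996). *Let $G$ be a standard Gaussian vector.*

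(i) *For any vectors $v_j$ and numbers $u_j>0$, $\ \mathbb P(|v_j^TG|\le u_j\text{ for all }j)\ge\prod_j\mathbb P(|v_j^TG|\le u_j)$.*

(ii) *For every closed set $\mathcal K$, $\ \mathbb E\operatorname{dist}(G,\mathcal K)^2\le-2\log\mathbb P(G\in\mathcal K)$.*

Part (ii) is the Gaussian transportation inequality applied to the law of $G$ conditioned on $\mathcal K$.

**Definition 1.** Given $m$ ordered pairs $(x_i,x_i')$ of points in $\mathbb R^k$, put $Dg=(g(x_i)-g(x_i'))_{i\le m}$. The *difference system* of the pairs is the set of vectors $D1_H$, where $H$ ranges over the half-spaces.

Let $\mathcal A\subset\mathbb R^m$ be a union of at most two difference systems. Let $|u|_{\mathcal A}$ be the least value of $\sum|c_a|$ over representations $u=\sum_{a\in\mathcal A}c_aa$, and let it be infinite if there is none. For $\lambda>0$ define
$$\Psi(y)=\min_u\{|y-u|^2+2\lambda|u|_{\mathcal A}\},\qquad \mathcal B_\lambda=\{x:\max_{a\in\mathcal A}|a^Tx|\le\lambda\},\qquad \Phi(y)=\operatorname{dist}(y,\mathcal B_\lambda)^2 .$$

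Thus $\Psi$ is a training error with a penalty on the output weights. The support function of $\mathcal B_\lambda$ is $\lambda|\cdot|_{\mathcal A}$. Moreau's decomposition and the triangle inequality therefore give
$$\Psi(y)=|y|^2-\Phi(y),\qquad |\Psi(y+\theta)-\Psi(y)|\le2\lambda|\theta|_{\mathcal A}. \tag{1}$$
So $\Psi$ hardly reacts to a network signal. The next two lemmas show that it closely follows the fluctuations of the squared norm of the noise.

**Lemma 3.** *Let $\mathcal A$ come from points in $\mathbb R^k$. Let $\zeta$ have i.i.d. symmetric coordinates with $\mathbb E|\zeta_1|^r\le B'$ for some $r>2+2/k$. Then*
$$\mathbb E\Phi(\zeta)\le C\{(m/\lambda^2)^k+m^{2/r}\},$$
*where $C$ depends only on $k,r,B'$.*

**Lemma 4.** *If $\xi$ has i.i.d. symmetric coordinates with six finite moments, then*
$$\mathrm{Var}\,\Phi(\xi)\le12\,\mathbb E\xi_1^2\;\mathbb E\Phi(\xi)+11\,\mathbb E\Phi(\xi+\xi^3).$$

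## 3. Main results

Let $\mathcal R_n(\tau,\rho)$ be the infimum over tests of the worst type I error plus the worst type II error against $\{f\in\mathcal F_V:\tau\ge\rho\}$. Both worst cases are taken over $f$, $\mu$ and the error law. Define $\mathcal R_n(\Delta,\rho)$ in the same way. Put
$$s_n=(nV^2)^{d/(2d+2)},\qquad t_n=(nV^2)^{q/(2q+1)},$$
and assume that
$$1\le V\le n^{1/(2d)}(\log n)^{-(d+1)/2}. \tag{2}$$

**Theorem 5.** *Under (2):*

(i) *$\mathcal R_n(\tau,\rho_n)\to0$ if $n\rho_n^2/s_n\to\infty$, and $\mathcal R_n(\tau,\rho_n)\to1$ if $n\rho_n^2/s_n\to0$.*

(ii) *$\mathcal R_n(\Delta,\rho_n)\to0$ if $n\rho_n^2/(s_n+t_n)\to\infty$, and $\mathcal R_n(\Delta,\rho_n)\to1$ if $n\rho_n^2/\{s_n+t_n(\log n)^{-10}\}\to0$.*

The exponent of $t_n$ exceeds that of $s_n$ exactly when $p<d/2$. This gives the table in Section 1.

**Remark 1.** Under (2), $s_n=o(\sqrt n)$, so the rate $n^{-1/4}$ for $\tau$ can always be improved. At $V=n^{1/(2d)}$ we have $s_n=\sqrt n$. Since the classes increase with $V$, Theorem 7(i) below shows that no test improves on $n^{-1/4}$ once $V\ge n^{1/(2d)}$. Up to its logarithm, (2) is therefore the whole range in which improvement is possible.

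The tests are built in four steps. We assume $n=4m$, discarding at most three observations.

**Step 1.** Split the sample into two halves. Pair the first half by a low-crossing matching that depends only on its values of $U$, regarded as points of $\mathbb R^d$. Pair the second half by a low-crossing matching that depends only on its values of $X$. Let $D,D'$ be the two difference operators, and let $W,W'\in\mathbb R^m$ be the differenced responses.

**Step 2.** Compute the two training errors
$$R_0=\inf_{g\in\mathcal F_V^0}|W-Dg|^2,\qquad R_1=\inf_{g\in\mathcal F_V}|W'-D'g|^2 .$$
Let $\hat\kappa$ be the empirical variance of the squared residuals of the second fit, that is, of the projection of $W'$ on the closure of $D'\mathcal F_V$.

**Step 3.** Let $\mathcal A_0$ be the difference system of the first half in the variable $U$, and $\mathcal A_1$ that of the second half in the variable $X$. Form $\Psi$ with $\mathcal A=\mathcal A_0\cup\mathcal A_1$ and $\lambda=s_n/V$.

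**Step 4.** Choose $\beta_n\in(0,1]$ with $\beta_n\sqrt n/s_n\to\infty$, and reject for large values of
$$T=\frac{R_0-R_1-(1-\beta_n)\{\Psi(W)-\Psi(W')\}}{\beta_n\sqrt{2m\hat\kappa}} .$$

Let $\tilde T$ be the same statistic when the first half is instead paired as $(1,2),(3,4),\dots$.

For $\beta_n=1$, this is the statistic of Shen et al. (2021) applied to differenced data. For small $\beta_n$, the term in $\Psi$ cancels almost all the noise caused by splitting and leaves just enough for a normal limit. Differencing to remove a nuisance function is classical (Yatchew, 1997), and Dai et al. (2024) also use extra noise to avoid a degenerate limit.

**Theorem 6.** *Under (2), the following hold along every sequence of regression functions in $\mathcal F_V$, covariate laws and admissible error laws.*

(i) *Under $H_0$, $T\xrightarrow{d}\mathcal N(0,1)$. If $n\tau^2/(\beta_n\sqrt n)\to\infty$, then $T\xrightarrow{P}\infty$.*

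(ii) *Under $H_0$, $\limsup\mathbb P(\tilde T>x)\le\mathbb P\{\mathcal N(0,1)>x\}$ for all $x$. If $n\Delta^2/(\beta_n\sqrt n+t_n)\to\infty$, then $\tilde T\xrightarrow{P}\infty$.*

Since the sequences are arbitrary, these conclusions are uniform. Letting $\beta_n\sqrt n/s_n$ diverge slowly gives the upper bounds in Theorem 5.

**Remark 2.** The proof uses only that $f$ is a constant plus a mixture of half-space indicators of mass at most $V$, involving $U$ alone under $H_0$. Theorem 6 therefore also covers networks of infinite width.

## 4. The hardest cases

The lower bounds in Theorem 5 hold even if the covariate and error laws are known.

**Theorem 7.** *Let $\epsilon\sim\mathcal N(0,1)$ and $1\le V\le n^{1/(2d)}$. In each case below, the sum of the worst type I and type II errors of any test is at least $1-o(1)$.*

(i) *The law $\mu$ is a certain fixed product law on $[0,1]^d$, the alternative is $\tau\ge\rho_n$, and $n\rho_n^2/s_n\to0$.*

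(ii) *The law $\mu$ is a certain compactly supported law depending on $n$, the alternative is $\Delta\ge\rho_n$, and $n\rho_n^2\le t_n(\log n)^{-10}$.*

Part (i) also applies to $\Delta$, because $\Delta\ge\tau$. Using the stronger of the two bounds for each $n$ completes the proof of Theorem 5.

In part (ii), the support of $U$ consists of $L$ translates of a cube, and $Z$ records which translate is occupied. Thus $Z$ is a function of $U$ and $\tau=0$. A network that sees $Z$ can undo the translation and repeat one pattern on all the cubes at no extra cost. For the patterns we use, a network without $Z$ needs a much larger total weight. We construct cheap and expensive patterns that the data cannot tell apart.

**Remark 3.** Dependence between the covariates is essential here. If $U$ and $Z$ are independent, then $\mathbb E\{f(X)\mid U\}$ is an average of members of the convex class $\mathcal F_V^0$, and so $\Delta=\tau$.

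## 5. Conclusion

Whether a covariate enters the regression function and whether it improves a network are different statistical questions. They are equally hard when at least half of the covariates are tested. Otherwise the second is polynomially harder. This includes testing one covariate at a time among three or more.

Some points remain open. The second boundary is determined only up to a power of $\log n$ when $p<d/2$. We assume twelve error moments where Shen et al. (2021) assume four, and we do not treat approximation error or adaptation to $V$. The fits are convex programs with $O(n^d)$ variables, and we have not studied their numerical performance.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

We first show that, for $w\in\mathbb R^m$ and a standard Gaussian vector $G$,
$$\mathbb E\operatorname{dist}(w\circ G,\mathcal B_\lambda)^2\le C|w|_\infty^2\,(|w|^2/\lambda^2)^k. \tag{3}$$
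The argument is borrowed from partial colouring in discrepancy theory (Matoušek, 1995; Giannopoulos, 1997).

Assume $w\ne0$, and give $\mathcal A$ the pseudo-metric $|w\circ(a-a')|$. Put $\varepsilon_l=2^{-l}|w|$. For each difference system, apply Theorem 1(ii) to the measure that gives mass $w_i^2/(2|w|^2)$ to each point of the $i$th pair. This yields $\varepsilon_l$-nets $\mathcal N_l\subset\mathcal A$ of size at most $C4^{kl}$, and we may take $\mathcal N_0=\{0\}$.

Link each point of $\mathcal N_l$ to a nearest point of $\mathcal N_{l-1}$. There are at most $C4^{kl}$ links at level $l$, each of length at most $2\varepsilon_l$. Since $\mathcal A$ is finite, each of its elements is at distance zero from a sum of links, with at most one link from each level.

Put $x_l=\lambda/\varepsilon_l$. These numbers double at each level, so $\sum_l\min(x_l,x_l^{-1})^{1/2}<7$. Hence $w\circ G\in\mathcal B_\lambda$ provided that every link $v$ of every level $l$ satisfies
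$$|(w\circ v)^TG|\le\tfrac{\lambda}{7}\min(x_l,x_l^{-1})^{1/2}.$$
Each such event has probability at least $\mathbb P(|G_1|\le u_l)$, where $u_l=\min(x_l^{3/2},x_l^{1/2})/14$. Also $-\log\mathbb P(|G_1|\le u)\le C\min(u^{-1},u^{-6k})$ and $4^{kl}=x_l^{2k}(|w|^2/\lambda^2)^k$. By Theorem 2(i),
$$-\log\mathbb P(w\circ G\in\mathcal B_\lambda)\le C\Big(\frac{|w|^2}{\lambda^2}\Big)^k\sum_l\min(x_l^{2k-3/2},x_l^{-k})\le C\Big(\frac{|w|^2}{\lambda^2}\Big)^k .$$
For $\mathcal K=\{x:w\circ x\in\mathcal B_\lambda\}$ we have $\operatorname{dist}(w\circ G,\mathcal B_\lambda)\le|w|_\infty\operatorname{dist}(G,\mathcal K)$. Theorem 2(ii) now gives (3).

The vector of signs of $G$ equals $\sqrt{\pi/2}\,\mathbb E(G\mid\operatorname{sign}G)$. By Jensen's inequality, (3) therefore also holds with independent random signs in place of $G$.

Let $J$ be the largest integer with $2^{rJ}\le m$. Write $\zeta=\sum_{j=0}^J\zeta^{(j)}+\zeta^*$, where $\zeta^{(0)}$ keeps the coordinates of modulus at most one and $\zeta^{(j)}$ keeps those of modulus in $(2^{j-1},2^j]$. The moment bound gives $\mathbb E|\zeta^*|^2\le Cm^{2/r}$.

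The number of nonzero coordinates of $\zeta^{(j)}$ is binomial with mean at most $Cm2^{-rj}$. As $m2^{-rj}\ge1$, its $k$th moment is at most $C(m2^{-rj})^k$. Condition on the moduli and apply (3) with $\lambda_j=\lambda/\{2(j+1)^2\}$. This gives
$$\mathbb E\operatorname{dist}(\zeta^{(j)},\mathcal B_{\lambda_j})^2\le C(j+1)^{4k}\,2^{-j\{k(r-2)-2\}}(m/\lambda^2)^k .$$
Since $\sum\lambda_j\le\lambda$, we have $\operatorname{dist}(\zeta,\mathcal B_\lambda)\le|\zeta^*|+\sum_j\operatorname{dist}(\zeta^{(j)},\mathcal B_{\lambda_j})$. Minkowski's inequality and $k(r-2)>2$ complete the proof. ∎

### A.2. Proof of Lemma 4

The function $\Phi$ is convex with gradient $2\phi$, where $\phi(y)$ is $y$ minus its projection on $\mathcal B_\lambda$. The map $\phi$ is monotone and 1-Lipschitz, and $|\phi|^2=\Phi$. Put $v=\mathbb E\xi_1^2$, and let $\xi^{[i]}$ be $\xi$ with its $i$th coordinate resampled. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and convexity give
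$$\mathrm{Var}\,\Phi(\xi)\le\sum_i\mathbb E\{\Phi(\xi)-\Phi(\xi^{[i]})\}_+^2\le4\sum_i\mathbb E\,\phi_i(\xi)^2(\xi_i^2+v).$$

Fix all coordinates but the $i$th, and write $\phi_i$ as a function $\chi$ of that coordinate. It is nondecreasing and 1-Lipschitz. Since $x^2+xy+y^2\ge3x^2/4$,
$$\chi(x)^2x^2\le2\chi(y)^2x^2+2\{\chi(x)-\chi(y)\}^2x^2\le2\chi(y)^2x^2+\tfrac83\{\chi(x)-\chi(y)\}(x^3-y^3).$$
Take $x,y$ to be independent copies of $\xi_i$, and use $\mathbb E\xi_i^3=0$. We obtain
$$\mathbb E\,\phi_i(\xi)^2\xi_i^2\le2v\,\mathbb E\phi_i(\xi)^2+\tfrac{16}3\,\mathbb E\,\phi_i(\xi)\xi_i^3 .$$
Hence $\mathrm{Var}\,\Phi(\xi)\le12v\,\mathbb E\Phi(\xi)+\frac{64}3\mathbb E\,\phi(\xi)^T\xi^3$. Finally, convexity gives $2\phi(\xi)^T\xi^3\le\Phi(\xi+\xi^3)$. ∎

### A.3. Proof of Theorem 6

The definition of $s_n$ and condition (2) imply
$$(m/\lambda^2)^d\le s_n^2,\qquad \lambda^2\ge n^{1-1/d}\log n,\qquad V^2\log n\le s_n,\qquad n^{1/3}\le s_n=o(\sqrt n). \tag{4}$$
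Write $W=Df+\xi$ and $W'=D'f+\xi'$. Given the covariates, the $2m$ coordinates of $\xi$ and $\xi'$ are independent copies of the symmetric variable $\epsilon_1-\epsilon_2$.

Put $\mathcal C_j=V\operatorname{conv}(\pm\mathcal A_j)$ for $j=0,1$. On a finite set, each half-space indicator is a limit of sigmoid units. So $\mathcal C_0$ and $\mathcal C_1$ are the closures of $D\mathcal F_V^0$ and $D'\mathcal F_V$. Consequently $R_0=\operatorname{dist}(W,\mathcal C_0)^2$ and $R_1=\operatorname{dist}(W',\mathcal C_1)^2$.

*A projection inequality.* Let
$$\Omega_j(x)=\sup_{u\in2\mathcal C_j}(2x^Tu-|u|^2)\le4V\max_{a\in\mathcal A_j}|a^Tx| .$$
If $\theta^*$ is the projection of $\theta$ on $\mathcal C_j$, then $|\theta-u|^2\ge|\theta-\theta^*|^2+|\theta^*-u|^2$ for $u\in\mathcal C_j$. Expanding the square gives
$$\operatorname{dist}(\theta+x,\mathcal C_j)^2\ge|x|^2+|\theta-\theta^*|^2+2x^T(\theta-\theta^*)-\Omega_j(x). \tag{5}$$

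*The second half.* The set $\mathcal A_1$ has at most $Cm^d$ elements, each with at most $Cm^{1-1/d}$ nonzero entries. With high probability $|\xi'|_\infty\le m^{1/8}$. Apply Bernstein's inequality to the truncated coordinates, which are still symmetric, and take a union bound. By (4),
$$\max_{a\in\mathcal A_1}|a^T\xi'|=O_p\big(\sqrt{m^{1-1/d}\log m}+m^{1/8}\log m\big)=O_p(\lambda). \tag{6}$$
Since $D'f\in\mathcal C_1$, we have $R_1\le|\xi'|^2$. Together with (5), this gives $R_1=|\xi'|^2+O_p(s_n)$.

If $\hat u$ is the projection of $W'$ on $\mathcal C_1$, then
$$|\hat u-D'f|^2\le\xi'^T(\hat u-D'f)=O_p(s_n)=o_p(\sqrt m).$$
So the residual vector differs from $\xi'$ by $o_p(m^{1/4})$ in both the $\ell_2$ and the $\ell_4$ norm. It follows that $\hat\kappa/\kappa\to1$ in probability, where
$$\kappa=\mathrm{Var}(\xi_1^2)=2\mathbb E\epsilon^4+2(\mathbb E\epsilon^2)^2$$
is bounded away from zero and infinity.

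*Cancellation of the noise.* Condition on the covariates. Lemma 3 with $(k,r)=(d,4)$ applies to both $\xi$ and $\xi+\xi^3$. By Lemma 4 and (4), $\Phi(\xi)$ and $\Phi(\xi')$ are then i.i.d. with variance at most $Cs_n^2$. Moreover $|Df|_{\mathcal A}\le V$ and $|D'f|_{\mathcal A}\le V$. Hence (1) yields
$$\Psi(W)-\Psi(W')=|\xi|^2-|\xi'|^2+O_p(s_n).$$
For either pairing of the first half, the statistic therefore equals
$$\frac{|\xi|^2-|\xi'|^2}{\sqrt{2m\hat\kappa}}+\frac{R_0-|\xi|^2}{\beta_n\sqrt{2m\hat\kappa}}+o_p(1). \tag{7}$$
The first term tends to $\mathcal N(0,1)$ by Lyapunov's theorem.

*The first half.* For the low-crossing pairing, the argument for (6) gives $\Omega_0(\xi)=O_p(s_n)$.

For the consecutive pairing, let $\mathcal B'$ be the body of Definition 1 for $\mathcal A_0$ and $\lambda'=t_n/V$. For $x\in\mathcal B'$ and $u\in2\mathcal C_0$,
$$2\xi^Tu-|u|^2\le|\xi-x|^2+2x^Tu\le|\xi-x|^2+4t_n .$$
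As $(m/\lambda'^2)^q\le t_n$ and $m^{1/6}\le t_n$, Lemma 3 with $(k,r)=(q,12)$ gives $\Omega_0(\xi)=O_p(t_n)$.

Under $H_0$ we have $-\Omega_0(\xi)\le R_0-|\xi|^2\le0$, so (7) proves both null statements. In general, put $\delta=\operatorname{dist}(Df,\mathcal C_0)$. Then (5) gives
$$R_0-|\xi|^2\ge\delta^2-O_p(\delta)-\Omega_0(\xi).$$
It remains to show that $n\tau^2=O_p(\delta^2)$ under the alternative in (i), and that $n\Delta^2=O_p(\delta^2)$ under the alternative in (ii). Both arguments use symmetrization and the following standard bound. For $N$ fixed vectors of norm at most $b$, the expected largest absolute inner product with a vector of random signs is at most $b\sqrt{2\log(2N)}$.

*The signal in (i).* Let $\bar f=\mathbb E\{f(X)\mid U\}$ and $e=f-\bar f$, so that $|e|\le V$. Condition on the values of $U$ in the first half. This fixes the pairing, $\mathcal A_0$ and $D\bar f$. The coordinates of $De$ are then independent, centred and bounded by $2V$. The sum of their variances is $\sum_{i\le2m}\mathrm{Var}\{f(X_i)\mid U_i\}$.

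Unconditionally, $|De|^2$ therefore has mean $2m\tau^2$ and variance at most $CV^2m\tau^2$. By (4), $m\tau^2/(V^2\log n)\to\infty$, so $|De|^2=2m\tau^2\{1+o_p(1)\}$. Conditional symmetrization gives
$$\mathbb E\,\Omega_0(De)\le CV\sqrt{\log n}\;\mathbb E|De|\le CV\tau\sqrt{m\log n}=o(m\tau^2).$$
Apply (5) with $\theta=D\bar f$ and $x=De$. The cross term is $O_p(V|\theta-\theta^*|)$, so the two middle terms sum to at least $-O_p(V^2)$. Hence $\delta^2\ge2m\tau^2\{1-o_p(1)\}$. No regularity of $\bar f$ has been used.

*The signal in (ii).* Let $w$ be $f$ minus its projection on the $L_2(\mu)$ closure of $\mathcal F_V^0$. That set is convex and invariant under adding constants. So $\mathbb Ew=0$, $\|w\|=\Delta$, and $\langle w,f-g\rangle\ge\Delta^2$ for every $g\in\mathcal F_V^0$.

The pairs are now i.i.d., so $\mathbb E(Dw)^TD(f-g)\ge2m\Delta^2$. Symmetrization and Theorem 1(i) give
$$\mathbb E\sup_H\big|(Dw)^TD1_H-\mathbb E(Dw)^TD1_H\big|\le C\Delta\sqrt{m\log n}.$$
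Up to a constant, $f-g$ is a mixture of half-space indicators of mass at most $2V$. Also $V\Delta\sqrt{m\log n}=o(m\Delta^2)$ by (4). With high probability, $(Dw)^TD(f-g)\ge m\Delta^2$ therefore holds for all $g\in\mathcal F_V^0$. On that event $\delta\ge m\Delta^2/|Dw|$, and $|Dw|=O_p(\sqrt m\,\Delta)$. ∎

### A.4. Random ridges

Both lower bounds use ridge functions with vanishing moments, as do the entropy bounds of Siegel and Xu (2024). Put $\psi_0=\sigma$ and $\psi_{j+1}(t)=\{\psi_j(t+1)-\psi_j(t)\}/2$. For $j\ge1$, $\psi_j$ is a nonzero combination of sigmoids of total weight one. It satisfies
$$|\psi_j(t)|\le\min(1,Ce^{-|t|}),\qquad |\hat\psi_j(t)|\le C\min(1,|t|^{j-1}),$$
where the hat denotes the Fourier transform.

For $k\le d$, let $\mu_k$ be the product law on $[0,1]^k$ whose first coordinate has the symmetric triangular density and whose other coordinates are uniform. We write $\mu_k(x)$ for its density. For small $h>0$, a *random ridge* is
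$$\Xi(x)=\psi_{d+2}\{(x_1-\omega^Tx_{-1}-b)/h\},\qquad x_{-1}=(x_2,\dots,x_k),$$
where $\omega$ and $b$ are independent and uniform on $[0,1/(10k)]^{k-1}$ and $[0.4,0.5]$. Let $\Xi^\circ$ be the same function with $\psi_{d+1}$ in place of $\psi_{d+2}$. On the cube, $\omega^Tx_{-1}+b\in[0.4,0.6]$. Integrating in $x_1$ and in $b$, respectively, gives
$$ch\le\int\Xi^2d\mu_k\le Ch,\qquad \sup_x\mathbb E\,\Xi(x)^2\le Ch. \tag{8}$$

**Lemma 8.** *Let $G$ be a bounded function with compact support, and put $G_h(x)=G(x-he_1)-G(x)$, where $e_1$ is the first unit vector. Then*
$$\int\Xi G\,dx=\frac12\int\Xi^\circ G_h\,dx,\qquad \mathbb E\Big(\int\Xi G\,dx\Big)^2\le Ch^{k+1}\int G_h^2\,dx .$$
*In particular, independent random ridges satisfy $\mathbb E(\int\Xi\,\Xi'\,d\mu_k)^2\le Ch^{k+2}$.*

*Proof.* The identity follows from $\Xi(x)=\{\Xi^\circ(x+he_1)-\Xi^\circ(x)\}/2$. As a function of $b\in\mathbb R$, the integral $\int\Xi^\circ G_h$ has a Fourier transform of modulus $h|\hat\psi_{d+1}(ht)|\,|\hat G_h(t,-t\omega)|$. Apply Plancherel's identity in $b$. Then change variables to $(t,-t\omega)$, which has Jacobian $|t|^{k-1}$. The expectation is at most
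$$Ch^2\sup_t\big\{|\hat\psi_{d+1}(ht)|^2|t|^{1-k}\big\}\int|\hat G_h|^2\le Ch^{k+1}\int G_h^2 .$$
For the last claim, take $G(x)=\Xi'(x)\mu_k(x)$ and use (8). ∎

To prove Theorem 7, it suffices to find two priors that give probability tending to one to the null and to the alternative, and whose laws for the sample have total variation distance tending to zero.

### A.5. Proof of Theorem 7(i)

Take $\mu=\mu_d$, with the coordinates ordered so that the first belongs to $Z$. For $0<\eta\le1$ set
$$h=(nV^2)^{-1/(d+1)},\qquad N=\lfloor s_n\rfloor,\qquad a=\eta V/s_n .$$
Then $h^{-d}=s_n^2\le n$, $na^2h=\eta^2$ and $a\le1$. Let $f_j=a\sum_{l\le j}\varsigma_l\Xi_l$, with independent random signs $\varsigma_l$ and random ridges $\Xi_l$. Let $P_j$ be the resulting mixture law of the sample. Then $f_0=0$ satisfies $H_0$, and $f_N\in\mathcal F_V$.

*Distance between the laws.* Adding an independent copy of $f_j$, evaluated at the covariates, to the responses is a Markov kernel. It maps $P_0$ to $P_j$ and $P_1$ to $P_{j+1}$. Hence $\mathrm{TV}(P_0,P_N)\le N\,\mathrm{TV}(P_0,P_1)$.

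Put $A_1=na^2\langle\Xi,\Xi'\rangle$ and $A_2=na^4\langle\Xi^2,\Xi'^2\rangle$. Both are bounded by a constant, by (8). Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$1+\chi^2(P_1,P_0)=\mathbb E\Big(\int e^{a^2\varsigma\varsigma'\Xi\,\Xi'}d\mu\Big)^n\le\mathbb E\,e^{A_2}\cosh A_1\le1+C\,\mathbb E(A_1^2+A_2).$$
By Lemma 8 and (8), the last expectation is at most $C\eta^4(h^d+n^{-1})\le C\eta^4s_n^{-2}$. Thus $\mathrm{TV}(P_0,P_N)\le C\eta^2$.

*Separation.* Let $\tilde\Xi=\Xi-\mathbb E\{\Xi(X)\mid U\}$, where the expectation is over $X$. Integration in $x_1$ shows that the subtracted term is $O(h)$. So $\|\tilde\Xi\|^2\ge ch$ and $\mathbb E\langle\tilde\Xi,\tilde\Xi'\rangle^2\le C(h^{d+2}+h^4)=o(h^2)$. In the expansion
$$\tau^2(f_N)=a^2\sum_j\|\tilde\Xi_j\|^2+a^2\sum_{j\ne l}\varsigma_j\varsigma_l\langle\tilde\Xi_j,\tilde\Xi_l\rangle,$$
the second sum has second moment $o(N^2h^2)$. Hence $n\tau^2(f_N)\ge c\eta^2s_n$ with high probability, uniformly in $\eta$. Let $\eta\to0$ so slowly that $\eta^2s_n/(n\rho_n^2)\to\infty$. ∎

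### A.6. Proof of Theorem 7(ii)

We use moment matching, in the manner of Lepski et al. (1999) and Cai and Low (2011). Set
$$\ell=\lceil\log n\rceil,\quad L=\ell^2,\quad \eta=\ell^{-7},\quad h=(nV^2/\eta^2)^{-1/(2q+1)},\quad K=\lceil h^{-q}\rceil,\quad a=c_0(nh)^{-1/2},$$
where $c_0\le1/4$ is a small constant. Since $1\le V\le n^{1/4}$, for large $n$ we have
$$n^{1/(2q+1)}\le h^{-1}\le n^{2/3},\qquad K\le n,\qquad c_0V\le a\eta K\le2c_0V. \tag{9}$$

*The covariates.* Let $U^0\sim\mu_q$, and let $Z_1$ be independent of $U^0$ and uniform on $\{1,\dots,L\}$. Put $U=U^0+2Z_1e_1$, and set the other coordinates of $Z$ to zero.

*Two coefficient laws.* Consider the functional
$$P\mapsto\tfrac12\{P(\eta)+P(-\eta)\}-P(0)$$
on polynomials of degree at most $\ell$, with the supremum norm on $[-1,1]$. By Markov's inequality for derivatives of polynomials, applied twice, its norm is at most $\eta^2\ell^4/2$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\nu$ on $[-1,1]$ of at most that total variation. We may take $\nu$ symmetric.

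The functional vanishes on constants, so $\nu^+$ and $\nu^-$ have a common mass $v$, and $Lv\le\eta/\ell$. The symmetric probability measures
$$\pi_0=\frac{\delta_0+\nu^+}{1+v},\qquad \pi_1=\frac{(\delta_\eta+\delta_{-\eta})/2+\nu^-}{1+v}$$
have the same first $\ell$ moments.

*The priors.* Let $F=a\sum_{j\le K}\theta_j\Xi_j$, with independent random ridges on $\mathbb R^q$ and independent coefficients $\theta_j$.

For the null, draw the $\theta_j$ from $\pi_0$ and use
$$g(u)=\sum_{l=1}^LF(u-2le_1).$$
Its expected total output weight is at most $LaKv=o(V)$. So $g\in\mathcal F_V^0$ with high probability.

For the alternative, draw the $\theta_j$ from $\pi_1$ and use
$$f(u,z)=F(u-2z_1e_1).$$
The number of $j$ with $|\theta_j|\ne\eta$ has mean at most $Kv=o(\eta K)$. With high probability the total output weight is therefore at most $2a\eta K\le V$, so that $f\in\mathcal F_V$.

*Distance between the laws.* We have $f(X)=F(U^0)$. By the exponential tails of the ridges, $|g(U)-F(U^0)|\le CLaKe^{-1/h}$, which is smaller than any power of $1/n$. At a cost of $o(1)$ in total variation, the response vector under either prior is thus $\sum_j\theta_jy_j$ plus standard Gaussian noise, where $y_j=(a\Xi_j(U_i^0))_{i\le n}$.

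By (8), (9) and Chernoff's bound, $\max_j|y_j|\le1$ with high probability if $c_0$ is small. Condition on covariates and ridges for which this holds. Change the law of the $\theta_j$ from $\pi_0$ to $\pi_1$ one at a time. Each change costs at most the total variation distance between the two laws of $\theta|y_j|+\mathcal N(0,1)$.

The density of such a law with respect to $\mathcal N(0,1)$ is $\sum_i\mathbb E(\theta|y_j|)^i\,\mathrm{He}_i/i!$. The Hermite polynomials $\mathrm{He}_i$ are orthogonal with squared norms $i!$, and the terms with $i\le\ell$ agree under $\pi_0$ and $\pi_1$. By the Cauchy–Schwarz inequality, each change costs at most $(\sum_{i>\ell}1/i!)^{1/2}\le(\ell!)^{-1/2}$. The total cost is at most $n(\ell!)^{-1/2}\to0$.

*Separation.* Under $\pi_1$, write $\theta_j=\varsigma_j|\theta_j|$ with independent random signs, and put $w=\sum_j\varsigma_j\Xi_j(U^0)$. By Lemma 8, the off-diagonal parts of $\|w\|^2$ and of $\langle w,f\rangle/a$ are $O_p(Kh^{1+q/2})=o_p(\eta Kh)$. Together with (8) and (9), this shows that with high probability
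$$\|w\|^2\le CKh,\qquad \langle w,f\rangle\ge c\,a\eta Kh\ge cVh. \tag{10}$$

We claim that $w$ is almost orthogonal to every half-space in $U$:
$$\Gamma:=\sup_{H\subset\mathbb R^q}|\langle w,1_H(U)\rangle|=o_p(h). \tag{11}$$
For a fixed $H$, the inner product equals $\sum_j\varsigma_j\int\Xi_jG\,dx$, where
$$G(x)=\mu_q(x)\,\frac1L\sum_{l=1}^L1_H(x+2le_1).$$
Along a line parallel to $e_1$, the first factor is bounded and Lipschitz. The second is piecewise constant, with any jumps having size $1/L$ and lying two units apart. Hence $G_h$ is supported in $[0,2]\times[0,1]^{q-1}$ and satisfies
$$|G_h|\le Ch+CL^{-1}1_E,$$
where $E$ meets each such line in a set of length at most $h$. Since $hL^2\to0$, it follows that $\int G_h^2\le Ch/L^2$ and $\int|\Xi^\circ G_h|\le Ch/L$.

By Lemma 8, the independent centred variables $\varsigma_j\int\Xi_jG$ are bounded by $Ch/L$. Their total variance is at most $CKh^{q+2}/L^2\le C(h/L)^2$. For any fixed $A$, Bernstein's inequality bounds their sum in modulus by $C_A\ell h/L$ with probability at least $1-n^{-A}$.

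By Theorem 1(ii), the half-spaces have an $n^{-3}$-net of polynomial size in $L_2$ of the law of $U$. Since $|w|\le K\le n$, passing to this net changes $\Gamma$ by at most $n^{-2}$. A union bound gives $\Gamma=O_p(\ell h/L)=O_p(h/\ell)$, which proves (11).

Now let $g$ be any member of $\mathcal F_V^0$, and take covariances under $\mu$. The whole space is a half-space, so $|\langle w,1\rangle|\le\Gamma$. The mixture representation of $g$ then gives $|\mathrm{Cov}(w,g)|\le2V\Gamma$. Since $|f|\le V$, we also have $\mathrm{Cov}(w,f)\ge\langle w,f\rangle-V\Gamma$. By (10) and (11), with high probability and for all such $g$,
$$\|f-g\|\ge\frac{\mathrm{Cov}(w,f-g)}{\|w\|}\ge cV\sqrt{h/K}.$$
Using $nV^2=\eta^2h^{-(2q+1)}$, we conclude that for large $n$
$$n\Delta^2\ge c\,\eta^2h^{-q}=c\,t_n\,\eta^{(2q+2)/(2q+1)}\ge c\,t_n\,\ell^{-28/3}\ge t_n(\log n)^{-10}.\qquad ∎$$
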